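\documentclass[pre,reprint,amsmath,amssymb,aps]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Vol}{\operatorname{Vol}}

\begin{document}

\title{The shape of the model manifold after coarse-graining:\\ distances and volume for lattice diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coarse-graining a random walk preserves the Fisher metric along the drift and contracts it in the other directions. We ask what this local rule does to the model manifold as a whole. We answer for the family of all walks with hops in a fixed finite subset of $\Z^d$, whose exact position is recorded every $n$ steps. As $n\to\infty$, geodesics take shortcuts through the contracting directions. The manifold converges to the convex hull of the hops with an explicit Finsler metric, which is Riemannian only when the hull is a simplex. The volume need not shrink at the rate given by the renormalization group exponents, and we find its true exponent as a maximum over the faces of the manifold. When the hops fill a cube with at least four sites per side, the Jeffreys prior converges to the arcsine law on the walks that jump between opposite corners. For $K+1\ge4$ consecutive sites in one dimension, the volume is asymptotic to an explicit constant times $n^{-(K-1)/2}$, whereas the local rule gives $n^{-K(K-1)/4}$.
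\end{abstract}

\maketitle

A random walk observed at long intervals looks like diffusion, almost regardless of how it hops. Information geometry makes this loss of detail quantitative. The Fisher information turns a family of models into a Riemannian manifold~\cite{amari}, and discarding data can only shorten its tangent vectors. Raju, Machta and Sethna~\cite{rms} described the renormalization group (RG) as a flow of this metric. For a nearly Gaussian kernel observed every $n$ steps, they found that the metric component of the parameter of order $\mu$ (drift, variance, skewness and so on) is multiplied by $n^{1-\mu}$. A small patch of the manifold keeps its length along the drift and is flattened in all other directions.

Here we ask what becomes of the whole manifold. Two of its global features have a direct statistical meaning. Geodesic distance measures how many barely distinguishable models it takes to link two given ones. Volume counts the models that a long record can tell apart~\cite{bala}, and the normalized volume is the Jeffreys prior. The picture of a flattening patch suggests that the limit is a Riemannian manifold of relevant parameters, with its distances intact, and that the volume shrinks by the product of the local contraction factors. Both expectations turn out to be false in general. Shortest paths move as $n$ grows, and the local rule is not uniform near the boundary.

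We work with the lattice hopping model of Machta \emph{et al.}~\cite{machta}, who found a hierarchy of metric eigenvalues at a fixed kernel. At a fixed kernel, the contraction is governed by the conditional expectation of a summand given a sum, which is well studied~\cite{zabell,dks,johnson}. Duval and Hoffmann~\cite{duval} followed the information in a one-parameter walk from the Poisson regime to the Gaussian one. Strandkvist, Chvykov and Tikhonov~\cite{sct} pointed out that a flow of the metric can change the global geometry, without determining a limit. Boundaries of model manifolds are used for model reduction~\cite{mbam,review} and carry the optimal priors for scarce data~\cite{mattingly}, while the Jeffreys prior is known to be sensitive to irrelevant parameters~\cite{abbott}. To our knowledge, neither the limiting distances nor the total volume of the coarse-grained manifold has been determined.

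In this letter we determine both. We first derive an expansion of the score that remains valid near the boundary. From it we obtain the limiting distances (Theorem~1) and the exponent of the volume (Theorem~2), for any finite set of lattice hops. For hops filling a cube with at least four sites per side, we then find where the volume goes (Theorem~3).

Fix a finite set $A\subset\Z^d$, not contained in a hyperplane, and let $K=|A|-1$. The model manifold $\M$ is the $K$-dimensional open simplex of kernels $p=(p_a)_{a\in A}$. A kernel has drift $m(p)$, covariance $\Sigma_p$ and generating function $P(z)=\sum_ap_az^a$. A trajectory recorded every $n$ steps consists of independent copies of the sum $S=S_n$ of $n$ independent hops $X_i$. Let $I_n$ be the Fisher metric of $S$. The metric of Ref.~\cite{rms}, per microscopic step, is $g_n=I_n/n$. We denote its geodesic distance by $d_n$ and its volume by $\Vol_n$.

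Let $N_a$ count the hops equal to $a$, and let $\lambda_a=np_a$ be its mean. Then
\begin{equation}
I_n=\Big\|\sum_a h_a\,d\lambda_a\Big\|^2,\qquad h_a=\E[N_a/\lambda_a\mid S],
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. Explicitly, $h_a(s)=\Pr(a+S_{n-1}=s)/\Pr(S_n=s)$. The metric is nondegenerate because $d(P^n)=P^{n-1}\sum_az^ad\lambda_a$ does not vanish for $d\lambda\ne0$. Conditional expectation is a contraction, so $g_n\le g_1=\sum_adp_a^2/p_a$. The microscopic manifold $(\M,g_1)$ is an orthant of a sphere of radius $2$.

If we eliminate one coordinate $\lambda_{a_0}$, the scores of the others are $h_a-h_{a_0}$. They are orthogonal to the unit vector $1=\sum_ap_ah_a$. The volume element of $I_n$ is therefore $W\prod_{a\ne a_0}d\lambda_a$, with
\begin{equation}
W=\Big\|\bigwedge_{a\in A}h_a\Big\|\le\Big(n\Big/\prod_{a\in A}\lambda_a\Big)^{1/2}.
\label{crude}
\end{equation}
The norm of a wedge product is the square root of the Gram determinant, and the inequality comes from $g_n\le g_1$. Volumes for $g_n$ are $n^{-K/2}$ times those for $I_n$. The largest $\lambda_a$ is at least $n/(K+1)$, so by Eq.~(\ref{crude}) the kernels with some $\lambda_a<n^{-K}$ have $I_n$-volume $O(n^{-1/2})$. We leave them out of the estimates below.

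For a nonempty $F\subseteq A$, let $L_F$ be the lattice generated by the differences of points of $F$. A \emph{class} modulo $L_F$ is a nonempty intersection of $A$ with a coset of $L_F$. If the hops in $F$ occur often, replacing a hop by another in the same class can be disguised by rearranging them. The following lemma makes this precise.

Fix $0<\eta<1$ and take $n$ large. Order the sites by decreasing $\lambda_a$, starting with $a_0$, and let $F$ be the set of \emph{frequent} sites, those with $\lambda_a\ge n^\eta$. Let $r$ be the affine dimension of $F$, and let $F_i$ be its longest initial segment of affine dimension $i$:
\[
\{a_0\}=F_0\subset F_1\subset\dots\subset F_r=F .
\]
Let $c_i$ be the first site of $F_i\setminus F_{i-1}$. Put $\Lambda_i=\lambda_{c_i}$ and $\omega_a=(1+1/\lambda_a)^{1/2}$, so that $\|N_a/\lambda_a\|\le\omega_a$. Positive constants $c,C$ depend only on $A$ and $\eta$, and $\LL$ denotes a factor of at most $C(\log n)^C$. For a multi-index $\alpha$ we write $\binom y\alpha=\prod_i\binom{y_i}{\alpha_i}$.

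\medskip\noindent\textbf{Lemma.} \emph{Let $B$ be a class modulo $L_F$ with first site $b$. For $a\in B$ write $a-b=\sum_{i=1}^ry_i(a)(c_i-a_0)$. There are an integer $M=M(A,\eta)$ and functions $H_\alpha$ of $S$, common to all $a\in B$, such that}
\begin{gather}
h_a=\sum_{|\alpha|<M}\binom{y(a)}{\alpha}H_\alpha+E_a,\label{expansion}\\
\|H_\alpha\|\le\LL\,\omega_b\prod_i\Lambda_i^{-\alpha_i/2},\qquad
\|E_a\|\le\omega_b\,n^{-(K+1)^2}.\nonumber
\end{gather}

\noindent\emph{Proof.} If $r=0$, then $B=\{b\}$ and we take $H_0=h_b$. Otherwise choose $M>2(K+1)^2/\eta$. By the binomial series,
\begin{equation}
z^{a-b}=\sum_{|\alpha|<M}\binom{y(a)}{\alpha}\prod_i(z^{c_i-a_0}-1)^{\alpha_i}+\rho_a(z),
\label{binomial}
\end{equation}
where $\rho_a$ is a Laurent polynomial with exponents in $L_F$ that vanishes to order $M$ at $z=1$. Taylor's formula in a basis of $L_F$ writes $\rho_a$ as a finite linear combination of terms $z^{l_0}\prod_{j=1}^M(z^{l_j}-1)$ with $l_j\in L_F$. Only finitely many such identities occur as $p$ and $n$ vary.

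Let $\pi$ be the multinomial law of the counts $N$. The probability measure $\pi_b=(N_b/\lambda_b)\pi$ gives $S$ the generating function $z^bP^{n-1}$. Each $l\in L_F$ equals $\sum_aau_a$ for an integer vector $u$ supported on $F$ with $\sum_au_a=0$. Translating a measure on counts by $u$ multiplies the generating function of $S$ by $z^l$. For $l=c_i-a_0$ we use $u=\delta_{c_i}-\delta_{a_0}$, and for the other $l$ we fix any choice.

Multiply Eq.~(\ref{binomial}) by $z^bP^{n-1}$. The left side generates $h_a(s)\Pr(S=s)$. Each term on the right is the image, under $N\mapsto S$, of a finite difference of a translate of $\pi_b$. Write $\nu_\alpha$ for the signed measure that multiplies $\binom{y(a)}\alpha$, and $\nu'_a$ for the one coming from $\rho_a$.

Call $N$ \emph{typical} if $|N_a-\lambda_a|\le\sqrt{\lambda_a}\log n$ for all $a\in F$. For typical $N$ and bounded $u$ as above, with $N'=N-\delta_b$,
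\[
\pi_b(N-u)=\pi_b(N)\prod_{a\in F}\frac{N_a'!}{\Gamma(N_a'-u_a+1)\,\lambda_a^{u_a}} .
\]
The factor indexed by $a$ is analytic in $u_a$ and equals $1$ at $u_a=0$. On the complex disc $|u_a|\le\sqrt{\lambda_a}/\log n$ its logarithmic derivative is $O(\lambda_a^{-1/2}\log n)$, since $\Gamma'(w)/\Gamma(w)=\log w+O(1/|w|)$. It is therefore bounded on that disc. By Cauchy's estimates, each derivative in $u_a$ at a bounded point gains a factor $C\lambda_a^{-1/2}\log n$. Finite differences are averages of derivatives, so on typical counts
\[
|\nu_\alpha|\le\LL\prod_i\Lambda_i^{-\alpha_i/2}\,\pi_b,\qquad
|\nu'_a|\le\LL\,n^{-\eta M/2}\,\pi_b .
\]

Set $H_\alpha=\E[\mathbf 1_{\rm typical}\,\nu_\alpha/\pi\mid S]$, and define $H'_a$ from $\nu'_a$ in the same way. Then $H_\alpha$ obeys the stated bound, and $\|H'_a\|\le\LL\,\omega_bn^{-\eta M/2}$. By Bernstein's inequality, the measures $|\nu_\alpha|$ and $|\nu'_a|$ give atypical counts a mass of at most $Ce^{-c\log^2n}$. Hence $E_a-H_a'$ has $L^1$ norm of this order. It is also bounded pointwise by $n^C$, because all $\lambda_a\ge n^{-K}$. Its $L^2$ norm is thus smaller than any power of $1/n$. \hfill$\square$

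\medskip
We turn to distances. The possible drifts fill the interior $\Omega$ of the convex hull of $A$. For $x\in\Omega$, define a norm on covectors $\xi$ by
\begin{equation}
\Phi^*(x,\xi)^2=\sup_{p:\,m(p)=x}\xi^{T}\Sigma_p\,\xi ,
\label{finsler}
\end{equation}
and let $\Phi(x,\cdot)$ be the dual norm. These norms vary continuously with $x$, because $\Phi^*(x,\xi)^2+(\xi\cdot x)^2$ is concave in $x$. Let $d_\Phi$ be the Finsler distance on $\Omega$, the infimum of $\int\Phi(x,\dot x)\,dt$ over paths.

\medskip\noindent\textbf{Theorem 1.} \emph{For every $A$ as above, as $n\to\infty$,
\[
\sup_{p,p'\in\M}\big|d_n(p,p')-d_\Phi(m(p),m(p'))\big|\to0 .
\]
In particular, $(\M,d_n)$ converges to $(\Omega,d_\Phi)$ in the Gromov--Hausdorff sense. The norm $\Phi$ depends only on the convex hull of $A$. It is Riemannian if the hull is a simplex. Otherwise, for almost every $x$, the norm $\Phi(x,\cdot)$ does not come from an inner product.}

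\medskip\noindent\emph{Proof.} Write $|v|_p^2=v^T\Sigma_p^{-1}v$. Fix $p$ and a tangent vector $\dot p$ that changes the drift by $\dot m$. Decompose
\[
\dot p_a=p_a\,(a-m)^T\Sigma_p^{-1}\dot m+Q_a ,
\]
so that $\sum_aQ_a=0$ and $\sum_aaQ_a=0$. The microscopic score of the first term is a function of $S$, and it is orthogonal to that of the second. Hence
\begin{equation}
g_n(\dot p,\dot p)=|\dot m|_p^2+n\Big\|\sum_aQ_ah_a\Big\|^2 .
\label{split}
\end{equation}
For large $n$ all sites are frequent and form one class, and each $\Lambda_i$ is of order $n$. The terms with $|\alpha|\le1$ in Eq.~(\ref{expansion}) are affine in $a$, so they cancel against $Q$. The last term of Eq.~(\ref{split}) is therefore $O(\LL/n)$ at fixed $p$.

The unit ball of $\Phi(x,\cdot)$ is the closed convex hull of the unit balls of the norms $|\cdot|_p$ with $m(p)=x$. Equivalently,
\begin{equation}
\Phi(x,v)=\inf\Big\{\sum_i|v_i|_{p_i}:\sum_iv_i=v,\ m(p_i)=x\Big\}.
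\label{zigzag}
\end{equation}
Thus $\Phi(m,\dot m)\le|\dot m|_p$, and Eq.~(\ref{split}) gives $d_n(p,p')\ge d_\Phi(m(p),m(p'))$ for all $n$.

For the upper bound let $\bar d=\limsup_nd_n$, which obeys the triangle inequality. By dominated convergence, the $g_n$-length of a straight segment in $\M$ tends to $\int|\dot m|_p\,dt$. So $\bar d$ vanishes between kernels of equal drift, and we may regard it as a function on $\Omega\times\Omega$. Given any $p$ with drift $x$, lift a neighborhood of $x$ to $\M$ by an affine map through $p$. This shows that $\bar d$ is locally Lipschitz and that
\[
\bar d(x',x'')\le(1+o(1))\,|x''-x'|_p\quad\text{as }x',x''\to x .
\]
Go from $x$ to $x+sv$ in legs $sv_i$, using $p_i$ on the $i$th leg. Equation~(\ref{zigzag}) gives $\limsup_{s\downarrow0}\bar d(x,x+sv)/s\le\Phi(x,v)$. Integrating along polygonal paths yields $\bar d\le d_\Phi$, which proves pointwise convergence. The convergence is uniform because $d_n\le d_1$ and $(\M,d_1)$ is totally bounded.

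Replacing each hop by a random vertex of the hull with the same mean preserves the drift and cannot lower any variance. So $\Phi$ depends only on the hull. If the hull is a simplex, just one kernel on its vertices has drift $x$, and Eq.~(\ref{finsler}) is its covariance form.

Conversely, let $x$ lie outside the affine hull of every $d$ points of $A$, and suppose that $\Phi^*(x,\cdot)^2$ is a quadratic form. The kernels of drift $x$ in the closed simplex form a polytope, and $\Phi^*(x,\cdot)^2$ is the maximum of the finitely many covariance forms at its extreme points. It agrees with one of these on a set of positive measure, hence everywhere. That extreme point $p$ maximizes $\sum_ap_a\ell(a)^2$ over the polytope for every affine function $\ell$. Its support is affinely independent, so by the choice of $x$ it consists of $d+1$ points $b_0,\dots,b_d$. Let $\ell_0,\dots,\ell_d$ be their barycentric coordinates. For $a\in A$ and small $\epsilon>0$, the kernel $p+\epsilon(\delta_a-\sum_j\ell_j(a)\delta_{b_j})$ lies in the polytope. Maximality for $\ell=\ell_i$ gives $\ell_i(a)^2\le\ell_i(a)$, so $\ell_i(a)\ge0$ for all $i$. The hull of $A$ is therefore the simplex with vertices $b_i$. \hfill$\square$

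\medskip
The mechanism is that changing the diffusion tensor becomes free in the limit. A short path first moves to the noisiest walk for the direction in which it is about to change the drift, and only then changes it. For nearest-neighbor hops on the square lattice, $\Phi^*(0,\xi)=\max_j|\xi_j|$, so the limit at zero drift is the Manhattan norm $|v_1|+|v_2|$. Finsler limits of Riemannian metrics are familiar in homogenization~\cite{braides}, and minimizing Fisher information over mixtures with a given mean is the idea of Matsumoto's reverse estimation~\cite{matsumoto}. Here both arise from the RG flow.

The shortcut is already present in one dimension. For $A=\{0,\dots,k\}$ we have $\Phi(x,v)=|v|/\sqrt{x(k-x)}$, so the limit is an interval of length $\pi$. Take the uniform kernel on seven sites, as in Ref.~\cite{machta}, and tilt it exponentially until the drift has changed by a small amount $\epsilon$. By Eq.~(\ref{split}) this curve has the same length, about $\epsilon/2$, for every $n$, in agreement with Ref.~\cite{rms}. The distance between its endpoints nevertheless falls from about $\epsilon/2$ to about $\epsilon/3$.

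We next consider the volume. For a finite set $B$, let $\deg B$ be the smallest possible sum of the degrees of $|B|$ polynomials that form a basis of the functions on $B$, as in minimal-degree interpolation~\cite{deboor}. For $j$ collinear points it is $j(j-1)/2$. Each nonempty $F\subseteq A$ labels a face of the simplex of kernels. Summing over the classes $B$ modulo $L_F$, set
\begin{equation}
D(F)=\sum_B\deg B,\qquad \gamma(F)=|F|-1-\tfrac12D(F),
\end{equation}
and let $\gamma^*=\max_F\gamma(F)$.

\medskip\noindent\textbf{Theorem 2.} \emph{For every $A$ as above, a fixed compact subset of $\M$ with nonempty interior has $g_n$-volume $n^{\gamma(A)-K/2+o(1)}$. The whole manifold satisfies
\begin{equation}
c\,n^{\gamma^*-K/2}\le\Vol_n(\M)\le n^{\gamma^*-K/2+o(1)},
\label{volume}
\end{equation}
and $1/2\le\gamma^*\le d/2$.}

\medskip
The first statement is the local RG rule. Indeed, if a minimal basis on $A$ has degrees $0,\mu_1,\dots,\mu_K$, then $n^{\gamma(A)-K/2}=\prod_jn^{(1-\mu_j)/2}$. The rule gives the exponent of the total volume exactly when no proper face has a larger $\gamma$.

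\medskip\noindent\emph{Proof.} For the upper bound, use the notation of the Lemma and insert Eq.~(\ref{expansion}), for every class, into the wedge product $W$. Terms containing an $E_a$ contribute at most $\LL\,n^{-(K+1)^2}\prod_a\omega_a$. Each remaining term selects $|B|$ multi-indices for each class $B$. Its coefficient is a product of determinants, which vanishes unless the selected polynomials $\binom y\alpha$ form a basis on each $B$.

Fix $i\ge1$ and split $B$ into classes $B'$ modulo $L_{F_i}$. By the Laplace expansion of a nonzero determinant, a basis on $B$ can be partitioned into bases on the sets $B'$. On each $B'$ the coordinates $y_{i+1},\dots,y_r$ are constant, so there $\binom y\alpha$ has degree at most $\alpha_1+\dots+\alpha_i$. Summing over all selected multi-indices in all classes gives
\[
\sum_\alpha(\alpha_1+\dots+\alpha_i)\ge D(F_i).
\]
Put $\Lambda_{r+1}=1$ and $t_i=\Lambda_i/\Lambda_{i+1}\ge1$. Since $\prod_i\Lambda_i^{\alpha_i}=\prod_it_i^{\alpha_1+\dots+\alpha_i}$, we obtain
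\begin{equation}
W\le\LL\,\Big[\prod_{i=1}^rt_i^{-D(F_i)/2}+n^{-(K+1)^2}\Big]\prod_a\omega_a .
\label{upper}
\end{equation}

The second term integrates to $o(1)$ over $\M$. For the first, divide $\M$ into $O(\log^dn)$ cells, on each of which the ordering and $F$ are fixed and every $\Lambda_i$ is fixed within a factor of two. A site outside $F$ contributes $\int_0^{n^\eta}\omega_a\,d\lambda_a\le Cn^\eta$. A site of $F_i\setminus F_{i-1}$ contributes at most $C\Lambda_i$, so together the frequent sites contribute at most $C\prod_it_i^{|F_i|-1}$. Apart from the $o(1)$ term, the $I_n$-volume of a cell is therefore at most
\begin{equation}
\LL\,n^{K\eta}\prod_{i=1}^rt_i^{\gamma(F_i)} .
\label{cell}
\end{equation}
Now $\prod_it_i\le n$, and $\gamma^*\ge0$ because a single site has $\gamma=0$. As $\eta$ is arbitrary, the upper bound in Eq.~(\ref{volume}) follows.

For the lower bound, take any nonempty $F\subseteq A$, and translate $A$ so that $0\in F$. Consider the kernels with $\lambda_a\le\epsilon$ for all $a\notin F$, where $\epsilon$ is a small constant. We claim that they satisfy
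\begin{equation}
W\ge c\,n^{-D(F)/2}.
\label{lower}
\end{equation}
Let $\tau_xu=u(\cdot+x)$, and let $T=\E[\tau_{X_1}\mid X_1\in F]$ act on polynomials of bounded degree. The operator $T-1$ lowers degrees. Thus $T$ is invertible, and $\|T^j\|\le C(1+|j|)^C$ for all integers $j$. For each class $B$, and each $u$ in a fixed basis that realizes $\deg B$, define the test function
\[
\phi_{B,u}(s)=\mathbf 1[s\in B+L_F]\,(T^{1-n}u)(s).
\]

We have $\E[h_a\phi_{B,u}(S)]=\E\,\phi_{B,u}(a+S_{n-1})$. Condition on the hops outside $F$, say $j$ of them with sum $Y$. The conditional expectation is
\[
\mathbf 1[a+Y\in B+L_F]\,(T^{-j}u)(a+Y).
\]
Here $|Y|\le Cj$, and $j$ is binomial with mean at most $K\epsilon$. Hence $\E[h_a\phi_{B,u}(S)]=\mathbf 1[a\in B]\,u(a)+O(\epsilon)$, uniformly in $n$. For small $\epsilon$, the determinant of this square matrix is bounded away from zero.

Conditioning in the same way for $n$ hops gives
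\[
(T^{1-n}u)(S)=\Big[\prod_{i:\,X_i\in F}(1+\Delta_i)\,T^{1-j}u\Big](Y),
\]
where $\Delta_i=T^{-1}\tau_{X_i}-1$. These operators are conditionally independent, have mean zero and lower degrees. The product expands into $O(n^{\deg u})$ orthogonal terms, each bounded by $C(1+j)^C$. So $\|\phi_{B,u}(S)\|\le Cn^{(\deg u)/2}$. The determinant above is at most $W\prod_{B,u}\|\phi_{B,u}(S)\|$ in absolute value, which proves Eq.~(\ref{lower}). The kernels considered have coordinate volume at least $cn^{|F|-1}$, and therefore $I_n$-volume at least $cn^{\gamma(F)}$.

On a compact set, $F_r=A$ for large $n$ and $t_r$ is of order $n$. Since $\deg A\le K(K+1)$, Eqs.~(\ref{upper}) and (\ref{lower}) give $W=n^{-D(A)/2+o(1)}$ there. This proves the first statement.

It remains to bound $\gamma^*$. Let $F$ have affine dimension $r$, and let $B$ be the class containing it. A basis on $B$ has at most one constant and at most $r+1$ members of degree at most one. So $\deg B\ge2(|B|-1)-r$, and
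\begin{equation}
2\gamma(F)\le r-2(|B|-|F|)-\sum_{B'\ne B}\deg B' .
\label{gamma}
\end{equation}
In particular $\gamma^*\le d/2$. On the other hand, let $F$ consist of the two points of $A$ where a generic linear function is largest and smallest. Then $F$ is a class and all other classes are single points, so $\gamma(F)=1/2$. \hfill$\square$

\medskip
The last example shows why the boundary can dominate. After $n$ steps, a walk that uses only two extreme hops lies in one known coset of their lattice. A single hop of another kind moves it to a different coset, and no number of further extreme hops erases the evidence. For the usual finite-range models this effect accounts for all of the volume.

\medskip\noindent\textbf{Theorem 3.} \emph{Let $A=\{0,\dots,k\}^d$ with $k\ge3$ and $d\ge1$. Then $\gamma^*=1/2$. The Jeffreys prior of $g_n$ converges weakly, on the closed simplex, to the law of $(1-x)\delta_a+x\delta_{a'}$. Here $a,a'$ is a uniformly chosen pair of opposite corners, and $x$ is independent with density $1/(\pi\sqrt{x(1-x)})$. If $d=1$, so that $K=k$, then
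\begin{gather}
\Vol_n(\M)\sim\pi V_k\,n^{-(k-1)/2},\label{sharp}\\
V_k=\int_{(0,\infty)^{k-1}}\frac{e^{-k(\lambda_1+\dots+\lambda_{k-1})}}{\sqrt{w_0w_1\cdots w_{k-1}}}\,d\lambda<\infty,\nonumber
\end{gather}
where $(w_j)$ is the law modulo $k$ of $\sum_{a=1}^{k-1}aZ_a$, for independent Poisson variables $Z_a$ with means $\lambda_a$.}

\medskip\noindent\emph{Proof.} We first show that $\gamma(F)\le0$ unless $F$ is a pair of opposite corners, for which $\gamma=1/2$. Use the notation of Eq.~(\ref{gamma}). The case $r=0$ is immediate.

Let $r=1$, with $L_F=\Z v$, and suppose that $\gamma(F)>0$. Equation~(\ref{gamma}) forces $B=F$ and makes all other classes single points. Then $\gamma(F)=(|F|-1)(4-|F|)/4$, so $|F|\le3$. Counting the pairs $(a,a+v)$ in $A$ gives $\prod_j(k+1-|v_j|)=|F|-1$. If $|F|=3$, then all $|v_j|\le k/2$ and the product exceeds $2$. So $|F|=2$ and all $|v_j|=k$.

Let $r\ge2$. If $L_F=\Z^d$, then $D(F)=\deg A=dk|A|/2$, because the monomials with all exponents at most $k$ form a minimal basis. In this case $\gamma(F)<0$. Otherwise choose a coordinate vector $e\notin L_F$. It suffices to show that the sum in Eq.~(\ref{gamma}) is at least $r$. We use $\deg B'\ge|B'|-1$ and distinguish three cases.
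\begin{enumerate}
\item If $|B|=r+1$, then $B$ is not centrally symmetric. Its reflection through the center of the cube is another class, of degree $r$.
\item If $|B|\ge r+2$ and $2e\notin L_F$, then $B+e$ and $B-e$ lie in two distinct cosets other than that of $B$. Together they contain at least $|B|$ points of $A$, so the sum is at least $|B|-2\ge r$.
\item If $2e\in L_F$, note that at least $r$ lines parallel to $e$ meet $B$. Since $k\ge3$, each contains two points of $A$ in the coset of $B+e$. The sum is at least $2r-1$.
\end{enumerate}
Thus $\gamma^*=1/2$, and the total $I_n$-volume is at least $c\sqrt n$.

Next we localize the volume. Set $\kappa=1/(8K^2)$ and $\eta=\kappa/(4K)$. By Eq.~(\ref{crude}), the kernels whose second largest $\lambda_a$ is below $n^{1/(2K)}$ have $I_n$-volume $O(n^{1/4})$. By Eq.~(\ref{cell}), the cells in which $F_1$ is not a pair of opposite corners contribute at most $\LL n^{\kappa/4}$. If $F_1$ is such a pair but the third largest $\lambda_a$ exceeds $n^\kappa$, then $t_1\le n^{1-\kappa}$, and the contribution is at most $\LL n^{1/2-\kappa/4}$. All of these are $o(\sqrt n)$.

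What remains lies in $2^{d-1}$ disjoint regions related by the symmetries of the cube. For the corners $0$ and $v=(k,\dots,k)$, use as coordinates $x=p_v/(p_0+p_v)$ and the $\lambda_a$ of the other $K-1$ sites, which we call \emph{rare}. The region is
\[
\min(x,1-x)\ge n^{1/(2K)-1},\qquad n^{-K}\le\lambda_a\le n^\kappa .
\]
Let $\mathbf N$ be the vector of rare counts, $|\mathbf N|$ their sum, and $|\lambda|=\E|\mathbf N|$. Put $\sigma^2=nx(1-x)$ and $\delta=n^{\kappa-1/(4K)}$. The microscopic scores of $x$ and $\lambda_a$, multiplied by $\sqrt{x(1-x)/n}$ and $\sqrt{\lambda_a}$ respectively, are
\[
f_0=\frac{N_v-x(n-|\mathbf N|)}{\sigma},\quad
f_a=\sqrt{\lambda_a}\Big(\frac{N_a}{\lambda_a}-\frac{n-|\mathbf N|}{n-|\lambda|}\Big).
\]
They satisfy $\|f_0\|^2=1-|\lambda|/n$, $\|f_a\|^2\le2$ and $\E[f_0f_a]=0$. If $G$ is the Gram matrix of their conditional expectations given $S$, the volume element of $I_n$ is
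\begin{equation}
\sqrt{n\det G}\,\frac{dx}{\sqrt{x(1-x)}}\prod_{a\ \rm rare}\frac{d\lambda_a}{\sqrt{\lambda_a}} .
\label{tube}
\end{equation}

Let $S^{(1)}$ be the first coordinate of $S$. The variable $f_0$ differs from $(S^{(1)}/k-nx)/\sigma$ by at most $|\mathbf N|/\sigma$, which has norm $O(\delta)$. Hence $G_{00}=1+O(\delta)$ and $G_{0a}=O(\delta)$.

For the other entries write $S=Jv+R$, with $J=\lfloor S^{(1)}/k\rfloor$. The residue $R$ is a function of $\mathbf N$. Given $\mathbf N$, the quotient $J$ is binomial with parameters $n-|\mathbf N|$ and $x$, shifted by at most $|\mathbf N|$. Outside an event of probability $e^{-cn^\kappa}$ we have $|\mathbf N|\le2Kn^\kappa$. The binomial laws that then occur are unimodal with maximum $O(1/\sigma)$, so a unit shift or one extra trial changes them by $O(1/\sigma)$ in $\ell^1$. Any two of these conditional laws of $J$ are therefore within $C\delta$ of each other.

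It follows that $J$ carries almost no further information about $\mathbf N$, by the usual comparison of $L^2$ and $\ell^1$ contraction~\cite{cohen}. In detail, put $f=f_a-\E[f_a|R]$, $\psi=\E[f|S]$ and $\bar\psi(\mathbf N)=\E[\psi|\mathbf N]$. Let $\mathbf N'$ be a conditionally independent copy of $\mathbf N$ given $R$. Then
\[
\|\psi\|^2=\E\big[f\,(\bar\psi(\mathbf N)-\bar\psi(\mathbf N'))\big].
\]
When neither copy is in the exceptional event, the Cauchy--Schwarz inequality gives
\[
(\bar\psi(\mathbf N)-\bar\psi(\mathbf N'))^2\le C\delta\,\big(\chi(\mathbf N)+\chi(\mathbf N')\big),
\]
where $\chi(\mathbf N)=\E[\psi^2|\mathbf N]$. Since $|\psi|\le n^C$, we get $\|\psi\|^4\le C\delta\|\psi\|^2+n^Ce^{-cn^\kappa}$, and so $\|\psi\|^2\le C\delta$.

Now $\E[f_a|S]=\E[f_a|R]+\psi$, and $\psi$ is orthogonal to all functions of $R$. Thus $\det G=\det G^R+O(\delta)$, where $G^R$ is the Gram matrix of the $\E[f_a|R]$ for rare $a$. Replacing $G$ by $G^R$ changes the measure (\ref{tube}), in total variation, by at most
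\[
C\sqrt n\,\delta^{1/2}n^{(K-1)\kappa/2}=C\,n^{1/2-1/(16K)} .
\]
The law of $\mathbf N$ does not depend on $x$. The new measure is therefore the product of $\sqrt n\,dx/\sqrt{x(1-x)}$ and the Fisher volume element of $R$. Since the rare $p_a$ tend to zero, this proves the statement about the Jeffreys prior.

Finally let $d=1$. The law of $R$ on $\Z/k\Z$ is $w^{(n)}=q^{*n}$, where $q=\delta_0+n^{-1}\sum_a\lambda_a(\delta_a-\delta_0)$, and
\[
\partial w^{(n)}/\partial\lambda_a=(\delta_a-\delta_0)*q^{*(n-1)} .
\]
Diagonalizing the convolution on functions of zero sum gives the Jacobian of $\lambda\mapsto(w^{(n)}_1,\dots,w^{(n)}_{k-1})$ as
\[
\prod_{j=1}^{k-1}\Big|1+\sum_a\frac{\lambda_a}{n}(e^{2\pi iaj/k}-1)\Big|^{n-1}=(1+o(1))\,e^{-k|\lambda|},
\]
uniformly for $\lambda_a\le n^\kappa$. The Fisher volume density of $R$ is this Jacobian divided by $(\prod_{j=0}^{k-1}w^{(n)}_j)^{1/2}$. The events of no rare hop and of exactly one give $w^{(n)}_0\ge ce^{-|\lambda|}$ and $w_a^{(n)}\ge c\lambda_ae^{-|\lambda|}$. The density is therefore dominated by the integrable function $Ce^{-k|\lambda|/2}\prod_a\lambda_a^{-1/2}$. As $w^{(n)}\to w$, its integral tends to $V_k$. The integral over $x$ tends to $\pi$, which gives Eq.~(\ref{sharp}). \hfill$\square$

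\medskip
For the seven-site model, a compact piece of the manifold has volume $n^{-15/2+o(1)}$, as the RG exponents predict, but the total volume is of order $n^{-5/2}$. In one dimension, Theorems~1 and~3 together say that for every $k\ge3$ the manifold with its Jeffreys prior converges to $[0,\pi]$ with the uniform measure. In higher dimensions the two limits separate. Distances see the whole cube of drifts, while the volume survives only on its main diagonals.

In summary, for lattice diffusion the local contraction rule of Ref.~\cite{rms} does not by itself fix the global geometry. Distances are set by the noisiest walk available in each direction, which gives a Finsler limit determined by the convex hull of the hops. The volume is set by a competition among the faces of the manifold, in which the interior is only one competitor. For the cubes of Theorem~3, the Jeffreys prior ends up on one-parameter boundary models. This resembles the behavior of optimal priors for scarce data~\cite{mattingly}, but it has a different cause. It is also an extreme case of the bias described in Ref.~\cite{abbott}: in one dimension, the prior selects the largest diffusion constant compatible with the drift.

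Our results assume that $A$ is finite and fixed as $n\to\infty$, that all kernels on $A$ are allowed, and that positions are recorded exactly. The last assumption is essential to the proof of Theorem~3, since measurement noise can hide the coset. We have not identified the $n^{o(1)}$ factor in Theorem~2 in general, and we prove nothing about interacting spins. Equation~(\ref{finsler}) suggests that geodesics of a coarse-grained spin system are drawn toward the largest available susceptibility, and it would be interesting to know whether they then run along phase boundaries.

\end{document}
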